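# A short convergence proof for twin matrix completion

Claude

*Autonomous unpublished manuscript*

**Abstract**

The twin completion method of Petrov and Zamarashkin recovers a low-rank matrix from entries with sparse errors by comparing gradient steps made on two random masks. A short proof of its convergence theorem is given. The proof rests on one identity for a product of two orthogonal projectors and on Weyl's inequality. It also shows that the additive term of the original estimate can be removed whenever the spurious singular subspaces of the two steps are separated by a positive angle.

**Keywords** Matrix completion · Low rank plus sparse · Canonical angles · Product of projectors

**Mathematics Subject Classification** 15A83 · 65F55

## 1 Introduction

In matrix completion, a matrix $X\in\mathbb R^{n\times n}$ of small rank $r$ has to be recovered from its entries on a set $\Omega$ of positions, called the mask. For a sampling rate $\rho$, the measurements are described by the operator

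$$
\mathcal A_\Omega(X)_{ij}=\begin{cases}X_{ij}/\sqrt\rho,&(i,j)\in\Omega,\\ 0,&(i,j)\notin\Omega.\end{cases}
$$

Singular Value Projection [2] alternates a gradient step for the squared residual with a truncated SVD. When some entries are erroneous, such iterations can be combined with thresholding [3, 4]. Petrov and Zamarashkin [1] proposed to make the step on two masks and to keep only the directions on which the two results agree. Their main theorem [1, Theorem 4.1] bounds the error $W_k=X-X_k$ of this 'twin completion' method by

$$
\|W_k\|_F\le \hat f\,\delta_{4r}\|W_{k-1}\|_F+\hat g\,\epsilon. \tag{1}
$$

Here $\delta_{4r}$ is a restricted isometry constant, $\epsilon$ measures the overlap of the spurious singular vectors of the two steps, and $\hat f,\hat g$ are polynomial in the rank and the incoherence.

The proof in [1], the only one known to us, follows subspaces through the iteration. Wedin's theorem [5] compares the singular subspaces of $X$ with those of each step, and a long block-matrix argument [1, Lemma 4.4] compares the latter with the canonical subspaces. In this paper both comparisons are avoided. The quantity estimated instead is the part of $X$ itself that the canonical projections discard. A projector identity bounds this quantity in terms of itself, and the resulting inequality gives both (1) and an estimate with no additive term.

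The closest geometric results come from multi-view data analysis, where shared subspaces are found from canonical angles [6, 7]. In particular, Sergazinov, Taeb and Gaynanova [7] study the product of two projectors. Their error bound, obtained for a different estimator, has a denominator of the same kind as (13) below. The principle that approximation errors are easier to control than subspaces is also well known; see [8].

The second section collects the linear algebra, including the projector identity. The third section describes the method and proves the theorem under its stated hypotheses. Since the original proof works with a slightly different set of conditions, the section ends by covering those too. The fourth section discusses the result.

## 2 Required concepts

The spectral, Frobenius and maximum-entry norms are written $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_C$. A basis is a matrix $U$ with orthonormal columns, and $P_U=UU^*$. The SVD of $M$ truncated to $j$ terms is $[M]_j$. All projectors are orthogonal, and the index $c$ takes the two values $a,b$.

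### 2.1 Incoherence

**Definition 2.1** (*Incoherence*) A basis with $n$ rows is $\mu$-incoherent if its entries are at most $\sqrt{\mu/n}$ in modulus. A matrix is $\mu$-incoherent if both bases of its short SVD are.

Expanding the SVD of a $\mu$-incoherent matrix $M$ of rank at most $2r$ gives

$$
\|M\|_C\le\frac{\mu}{n}\sum_i\sigma_i(M)\le\frac{\mu\sqrt{2r}}{n}\|M\|_F. \tag{2}
$$

### 2.2 Singular value perturbations

Weyl's inequality [9] states that $|\sigma_i(M)-\sigma_i(N)|\le\|M-N\|_2$ for all $i$. If $\operatorname{rank}N\le j$, then this inequality and $\|M-[M]_j\|_2=\sigma_{j+1}(M)$ give

$$
\sigma_{j+1}(M)\le\|M-N\|_2,\qquad \|[M]_j-N\|_2\le2\|M-N\|_2. \tag{3}
$$

### 2.3 Canonical projectors

Let $P_a=U_aU_a^*$ and $P_b=U_bU_b^*$ be projectors of rank $p\ge r$. The SVD of $U_a^*U_b$ provides orthonormal bases $a_1,\dots,a_p$ and $b_1,\dots,b_p$ of their ranges such that

$$
P_aP_b=\sum_{i=1}^p\cos\phi_i\;a_ib_i^*,\qquad 0\le\phi_1\le\dots\le\phi_p\le\frac\pi2. \tag{4}
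$$

These are the canonical vectors and angles. The projectors $\bar P_a$ onto $\operatorname{span}(a_1,\dots,a_r)$ and $\bar P_b$ onto $\operatorname{span}(b_1,\dots,b_r)$ will be called the *canonical projectors* of the pair.

**Lemma 2.1** (Canonical projection loss) *For any matrix $B$ with $n$ rows, the number $h=\max_c\|(I-\bar P_c)B\|_2$ satisfies*

$$
h\le\|(I-P_a)B\|_2+\|(I-P_b)B\|_2+\sigma_{r+1}(P_aP_b)\,h. \tag{5}
$$

*Proof* By (4), the matrix $N=(I-\bar P_a)P_aP_b$ equals $\sum_{i>r}\cos\phi_i\,a_ib_i^*$. Hence $\|N\|_2=\sigma_{r+1}(P_aP_b)$ and $N=N(I-\bar P_b)$. Since $I=(I-P_a)+P_a(I-P_b)+P_aP_b$,

$$
(I-\bar P_a)B=(I-\bar P_a)\big[(I-P_a)B+P_a(I-P_b)B\big]+N(I-\bar P_b)B.
$$

Take norms, and repeat with $a$ and $b$ exchanged. $\square$

To estimate the coefficient in (5), suppose that $P_c=F_c+J_c$ with $\operatorname{rank}F_c=r$. Then $F_aP_b$ has rank at most $r$, so (3) gives

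$$
\sigma_{r+1}(P_aP_b)\le\|J_aP_b\|_2\le\|J_aJ_b\|_2+\|J_aF_b\|_2. \tag{6}
$$

## 3 Twin completion

### 3.1 Problem setting

The model is that of [1]. The data matrix is $Y=X+\hat S$, where $X$ is $\mu$-incoherent of rank $r$, with $1\le r<n$ and $n\ge3$. Each position belongs to $\operatorname{supp}\hat S$ independently with probability $\beta/n$, and the nonzero values of $\hat S$ are arbitrary.

Two masks $\Omega_{a,0},\Omega_{b,0}$ are drawn independently of $\hat S$. Each position is included in a mask independently with probability

$$
\rho\ge C_{RIP}\frac{\mu^2r^2\log n}{\delta^2n},\qquad \delta:=\delta_{4r}, \tag{7}
$$

where $C_{RIP}>0$ is a constant. The method has parameters $1<C<n/\beta$ and $r\le p\le n$, and starts from $X_0=0$.

**Algorithm 1** Iteration $k$ of twin completion [1, Algorithm 2]

1. Let $\Upsilon_k$ be the positions of the $\lfloor C\beta n\rfloor$ entries of $Y-X_{k-1}$ of largest modulus. Set $\Omega_{c,k}=\Omega_{c,k-1}\setminus\Upsilon_k$ and $\mathcal A_c=\mathcal A_{\Omega_{c,k}}$, with $\rho$ unchanged.
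2. Form $Y_c=X_{k-1}+\mathcal A_c^*\mathcal A_c(Y-X_{k-1})$ and fix an SVD of it. Let $P_c$ and $Q_c$ project onto its first $p$ left and right singular vectors.
3. Find the canonical projectors $\bar P_a,\bar P_b$ of $P_a,P_b$, and $\bar Q_a,\bar Q_b$ of $Q_a,Q_b$.
4. Set $T_c=\bar P_c[Y_c]_p\bar Q_c$ and $X_k=[(T_a+T_b)/2]_r$.

Since $[Y_c]_p=P_cY_c$ and $\bar P_cP_c=\bar P_c$, we have $T_c=\bar P_cY_c\bar Q_c$. With $W=W_{k-1}=X-X_{k-1}$ and $\mathcal D_c=\mathcal A_c^*\mathcal A_c-\mathcal I$, the gradient steps are

$$
Y_c=X+Z_c,\qquad Z_c=\mathcal D_c(W)+S_c,\qquad S_c=\mathcal A_c^*\mathcal A_c(\hat S). \tag{8}
$$

### 3.2 Sparse error bound

The counting and exclusion arguments of this subsection are those of [1, Lemmas 4.1, 4.2], of which only the Frobenius norm estimate is needed. As in [1], the analysis takes place on the event

$$
|\operatorname{supp}\hat S|\le C\beta n,\qquad |\Omega_{c,0}\cap\operatorname{supp}\hat S|\le C\beta\rho n\quad(c=a,b). \tag{9}
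$$

A binomial variable $\xi$ with mean $\lambda$ satisfies

$$
\mathbb P(\xi>C\lambda)\le C^{-C\lambda}\,\mathbb E\,C^\xi\le e^{-(C\log C-C+1)\lambda}.
$$

Thus (9) has probability at least $1-3e^{-(C\log C-C+1)\beta\rho n}$. The event does not depend on $k$, and the rest of the argument is deterministic. Put

$$
D=1+\sqrt{8C\beta/C_{RIP}},\qquad \zeta=D\delta\|W\|_F. \tag{10}
$$

**Lemma 3.1** (Surviving errors) *If (9) holds and $W$ is $\mu$-incoherent, then $\|S_c\|_F\le(D-1)\delta\|W\|_F$.*

*Proof* Let $(i,j)\in\operatorname{supp}\hat S\setminus\Upsilon_k$. Since $|\Upsilon_k|\ge|\operatorname{supp}\hat S|$, the set $\Upsilon_k$ then contains a position at which $\hat S$ vanishes. Comparison with that position gives $|W_{ij}+\hat S_{ij}|\le\|W\|_C$, so $|\hat S_{ij}|\le2\|W\|_C$.

Therefore $S_c$ has at most $C\beta\rho n$ nonzero entries, each of modulus at most $2\|W\|_C/\rho$. By (2) and (7),

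$$
\|S_c\|_F^2\le\frac{8C\beta\mu^2r}{\rho n}\|W\|_F^2\le\frac{8C\beta}{C_{RIP}}\,\delta^2\|W\|_F^2. \qquad\square
$$

### 3.3 Convergence

The following three hypotheses of [1, Theorem 4.1] will be used.

**Assumption 3.1** (*Projected residual*) For every $\mu$-incoherent basis $U'$ with at most $2r$ columns and every matrix $M$ of rank at most $2r$,

$$
\max\{\|P_{U'}\mathcal D_c(M)\|_F,\ \|\mathcal D_c(M)P_{U'}\|_F\}\le\delta\|M\|_F.
$$

**Assumption 3.2** (*Separation*) There are sets $L_a,L_b$ of $r$ indices each and a number $\gamma\ge C_\gamma\|X\|_2>0$ such that

$$
|\sigma_i(X)-\sigma_j(Y_c)|\ge\gamma\qquad\text{for all } i\le r,\ j\notin L_c.
$$

**Assumption 3.3** (*Remainder overlap*) Let $J_c$ project onto the first $p-r$ left singular vectors of $Y_c$ whose indices lie outside $L_c$. Then

$$
\|J_aJ_b\|_2\le\tau:=\epsilon/\|X\|_2,
$$

and the same holds for the right singular vectors.

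In the numbering of [1], these are Lemma 3.1 assumed for incoherent bases, the second condition of Lemma 2.3, and Assumption 4.2. The proof in [1] applies the last of them to the Frobenius norm of the matrix of scalar products, which is at least $\|J_aJ_b\|_2$.

**Lemma 3.2** (Step perturbation) *Let (9) and Assumption 3.1 hold, and let $W$ be $\mu$-incoherent. Then*

$$
\|Z_c\|_2\le\zeta. \tag{11}
$$

*Proof* Let $U'$ be the left singular basis of $W$. The operator $\mathcal D_c$ is self-adjoint, so for unit vectors $x,y$,

$$
x^*\mathcal D_c(W)y=(W,\mathcal D_c(xy^*))_F=(W,P_{U'}\mathcal D_c(xy^*))_F\le\delta\|W\|_F.
$$

Hence $\|\mathcal D_c(W)\|_2\le\delta\|W\|_F$. Add the bound of Lemma 3.1. $\square$

**Theorem 3.1** (Twin completion convergence) *Let (9) and Assumptions 3.1–3.3 hold, and let $W_{k-1}$ be $\mu$-incoherent. Put $\hat f=2\sqrt{2r}\,D(9+8/C_\gamma)$ and $\hat g=4\sqrt{2r}$. Then*

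$$
\|W_k\|_F\le\hat f\,\delta\|W_{k-1}\|_F+\hat g\,\epsilon. \tag{12}
$$

*If $\tau<1$, then also*

$$
\|W_k\|_F\le\frac{\hat f\,\delta}{1-\tau}\|W_{k-1}\|_F. \tag{13}
$$

Since $\sqrt r\le r$, inequality (12) gives (1), with coefficients that do not depend on $\mu$.

*Proof* We first show that

$$
\sigma_{r+1}(P_aP_b)\le\tau+4\zeta/\gamma. \tag{14}
$$

The left side is at most $1$, so assume $\zeta<\gamma/4$. By (11) and Weyl's inequality, $|\sigma_i(Y_c)-\sigma_i(X)|\le\zeta$ for all $i$. Assumption 3.2 therefore forces $L_c=\{1,\dots,r\}$. Thus $P_c=F_c+J_c$, where $F_c$ projects onto the first $r$ left singular vectors of $Y_c$.

Since $\sigma_{r+1}(Y_c)\le\zeta<\gamma$, the same assumption gives $\sigma_r(X)\ge\gamma$, and so $\sigma_r(Y_b)\ge3\gamma/4$. In terms of the pseudoinverse, $F_b=Y_b[Y_b]_r^{+}$. Consequently,

$$
\|J_aF_b\|_2\le\frac{\|J_aY_b\|_2}{\sigma_r(Y_b)}\le\frac{\sigma_{r+1}(Y_a)+\|Y_b-Y_a\|_2}{\sigma_r(Y_b)}\le\frac{3\zeta}{3\gamma/4},
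$$

and (6) gives (14).

Next, $(I-P_c)X=(I-P_c)(X-[Y_c]_p)$ has spectral norm at most $2\zeta$ by (3). Apply Lemma 2.1 with $B=X$, and repeat the whole argument for the transposed matrices. The largest $h$ of the four numbers $\|(I-\bar P_c)X\|_2$, $\|X(I-\bar Q_c)\|_2$ then satisfies $h\le4\zeta+(\tau+4\zeta/\gamma)h$. As $h\le\|X\|_2\le\gamma/C_\gamma$, it follows that

$$
h\le4(1+1/C_\gamma)\zeta+\tau h. \tag{15}
$$

Finally, $\operatorname{rank}W_k\le2r$, so (3) applied to $(T_a+T_b)/2$ gives

$$
\|W_k\|_F\le2\sqrt{2r}\,\max_c\|T_c-X\|_2. \tag{16}
$$

The maximum is at most $\zeta+2h$, because

$$
T_c-X=\bar P_cZ_c\bar Q_c-(I-\bar P_c)X-\bar P_cX(I-\bar Q_c).
$$

Using $\tau h\le\tau\|X\|_2=\epsilon$ in (15) proves (12). Moving $\tau h$ to the left side of (15) proves (13). $\square$

### 3.4 Perturbations of large norm

The proof of the stated theorem is now complete. Assumption 3.1 entered it only through $\|\mathcal D_c(W)\|_2\le\delta\|W\|_F$, a type of bound known for masks with a large spectral gap [10]. The assumption itself is more restrictive: testing it on a single observed entry gives $\rho\ge1/(1+\delta\sqrt n)$.

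The proof in [1] uses Assumption 3.1 only for $M=W$ and the singular bases of $X$. It also uses two conditions that are not listed in the statement of the theorem. Lemma 2.1 covers this reading of the hypotheses as well.

**Assumption 3.4** With $X=U\Sigma V^*$ a short SVD,

- (i) $\max\{\|U^*\mathcal D_c(W)\|_F,\|\mathcal D_c(W)V\|_F\}\le\delta\|W\|_F$;
- (ii) $L_c\subset\{1,\dots,p\}$;
- (iii) $\|Y_c\|_2\le K\|X\|_2$.

Condition (ii) is the first display in the proof of [1, Theorem 4.1]. The number $K$ in (iii) bounds the ratio $\|Y_c\|_2/\|X\|_2$, which that proof absorbs into $\hat f$ and $\hat g$.

**Theorem 3.2** (Convergence under projected bounds) *Theorem 3.1 remains true with Assumption 3.4 in place of Assumption 3.1, and with $\hat f=2\sqrt{2r}\,D(1+12K/C_\gamma)$, $\hat g=4\sqrt{2r}\,K$.*

*Proof* By (i) and Lemma 3.1, $\|U^*Z_c\|_F\le\zeta$ and $\|Z_cV\|_F\le\zeta$. By (ii), $P_c=F_c+J_c$, where $F_c$ projects onto the left singular vectors indexed by $L_c$.

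We use the classical computation behind Wedin's bound [5]. Let $(\sigma,u,v)$ be one of the $r$ singular triples of $X$, and let $(s,x,y)$ be a singular triple of $Y_c$ with index outside $L_c$. Then

$$
\begin{aligned}
(x^*Z_cv)^2+(u^*Z_cy)^2&=(s\,y^*v-\sigma\,x^*u)^2+(s\,x^*u-\sigma\,y^*v)^2\\
&\ge(s-\sigma)^2\big((x^*u)^2+(y^*v)^2\big).
\end{aligned}
$$

Summing over all such pairs gives $\|(I-F_c)U\|_F\le\theta:=\sqrt2\,\zeta/\gamma$.

For any projector $F$ of rank $r$ one has $\|F-P_U\|_2=\|(I-F)U\|_2$, both sides being the sine of the largest canonical angle [9, Theorem I.5.5]. Hence $\|J_aF_b\|_2=\|J_a(F_b-F_a)\|_2\le2\theta$.

Now apply (6) and Lemma 2.1 with $B=U$, and do the same for the transposes with $B=V$. The largest $h\le1$ of the four numbers $\|\bar P_c-P_U\|_2$, $\|\bar Q_c-P_V\|_2$ satisfies

$$
h\le2\theta+(\tau+2\theta)h\le4\theta+\tau h.
$$

Thus $h\le4\theta+\tau$, and $h\le4\theta/(1-\tau)$ if $\tau<1$. Moreover,

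$$
T_c-X=(\bar P_c-P_U)Y_c\bar Q_c+P_UY_c(\bar Q_c-P_V)+P_UZ_cP_V
$$

has spectral norm at most $2K\|X\|_2h+\zeta$. Since $8\theta\|X\|_2\le12\zeta/C_\gamma$, both claims follow from (16). $\square$

## 4 Discussion

In both theorems, Lemma 2.1 replaces the block-matrix analysis of canonical bases in [1]. The separate estimates for the projected sparse errors are not needed. Three hypotheses of the original theorem are also unused: incoherence of $X_{k-1}$, the scalar product isometry, and the orthogonality assumption for the steps without sparse errors.

Estimate (1) by itself gives convergence only to a neighborhood of $X$, unless $\epsilon$ tends to zero. By (13), the iterates converge geometrically to $X$ whenever the hypotheses hold at every iteration with fixed constants and $\hat f\delta<1-\tau$. The remainders therefore need not be almost orthogonal.

As in [1], the results are conditional. Incoherence of the residuals and the assumptions on the trimmed masks, the separation and the overlap are hypotheses on the iteration, and their persistence is not proved here.
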